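# Model-Based Reinforcement Learning under Actuator Wear: Straight Drift Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for control under time-varying dynamics charge for the distance that the dynamics travel, and cannot beat $N^{2/3}$ over $N$ episodes in general. A weakening actuator is a special kind of drift, and we ask what it costs. We prove that if the dynamics move in one direction along an unknown line segment of a reproducing kernel Hilbert space, at an arbitrary unobserved speed, then dynamic regret $O(\gamma_N\sqrt N\log N)$ is achievable, where $\gamma_N$ is the maximum information gain. This is the stationary rate, although the optimal policy may change in every episode. The result determines the minimax exponent of actuator wear. It is $1/2$ for a control-affine system with one decaying gain, $3/5$ for a smooth non-affine system, and $2/3$ for two independently decaying gains. In the first case, optimistic planning with periodic resets or a sliding window suffers regret $\Omega(N^{2/3})$ for every buffer length.

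## I. INTRODUCTION

### A. Motivation and Setting

Iten et al. [1] study episodic model-based reinforcement learning (MBRL) when the dynamics drift in a reproducing kernel Hilbert space (RKHS) with total variation $P_N$. Their algorithms, R-OMBRL and SW-OMBRL, discard old data and have dynamic regret $\tilde O(\gamma_N^{11/8}(1+P_N)N^{3/4})$.

Their theory allows arbitrary drift, but all of their experiments lower a single actuator strength. When this strength is a gain and the system is control-affine, the dynamics in episode $n$ are

$$f_n^*(x,u)=a(x)+\alpha_n G(x)u,\qquad \alpha_1\ge\alpha_2\ge\cdots,$$

with $a$, $G$ and $(\alpha_n)$ unknown. Such dynamics follow a straight line and never turn back. We ask: *how much regret does this kind of drift force?*

One might expect $N^{2/3}$. A monotone signal in noise can only be tracked to accuracy about $N^{-1/3}$ [2], and performance difference bounds convert model error into regret linearly. Moreover, a policy that barely uses the actuator barely reveals its condition. Nevertheless, the answer is $\sqrt N$. Our contributions are as follows.

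- **Formulation:** We measure drift by the number $S$ of straight segments needed to follow it to accuracy $\varepsilon$. The speed is unrestricted and may depend on how the agent has used the system.
- **Theory:** We give an algorithm with regret $\tilde O(\gamma_N\sqrt{SN}+\sqrt{\gamma_N}\,\varepsilon N)$. It needs no excitation, margin or convexity condition.
- **Insight:** The agent only has to know which side of a random threshold the system is on. This bit changes $O(1)$ times per segment.
- **Optimality:** We prove lower bounds with matching exponents for three wear models, and show that the buffer schemes of [1] are polynomially suboptimal.

The results are statistical. Our algorithm is not computationally efficient.

## II. RELATED WORK

### A. Model-Based Reinforcement Learning

For stationary RKHS dynamics, Kakade et al. [3] obtain regret $\tilde O(\gamma_N\sqrt N)$. The scalable method of [4], on which [1] builds, obtains $\tilde O(\gamma_N^{3/2}\sqrt N)$. Data retention under gain changes is studied empirically in [5].

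### B. Learning under Non-Stationarity

Under a bounded variation budget the regret is $\Omega(N^{2/3})$ [6], [7]. This exponent is attained in several bandit and RL models [8]–[10]. Requiring each arm of a bandit to decay does not improve it [11], and our lower bound for two gains follows the same idea. Smoothness *in time* does improve it, to $N^{3/5}$ for twice differentiable means [12]. We assume no smoothness in time.

With finitely many arms, regret can be bounded by the number of changes of the best arm [13], [14], which already gives $\sqrt N$ for straight drift. With continuous actions, that number can be $N-1$. Lower bounds specific to sliding-window UCB appear in [15].

### C. Information-Theoretic Methods

We use the information ratio [16], which [17] relates to the entropy of the sequence of optimal actions in drifting bandits. Its conversion into a frequentist algorithm follows [18]–[20]. The Hellinger and decoupling arguments are in the style of [21], and the floor on our weights is that of fixed share [22]. Decomposing a decision problem into threshold problems is classical for scoring rules [23], and yields $\sqrt N$ rates in full-information forecasting [24], [25].

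Our main new ingredient is a threshold decomposition in which the weight of each threshold is matched to the information that the optimal policy collects (Lemma 3).

## III. PROBLEM FORMULATION

### A. Control Objective

Let $\mathcal Z=\mathbb R^{d_x}\times\mathcal U$ with $\mathcal U\subset\mathbb R^{d_u}$. A policy $\pi\in\Pi$ and dynamics $f$ generate a trajectory $\tau=(x_0,\dots,x_{T-1})$ by

$$x_0\sim\rho,\qquad z_t=(x_t,\pi(x_t)),\qquad x_{t+1}=f(z_t)+w_t .$$

We scale the state so that the noise $w_t$ is i.i.d. $\mathcal N(0,I)$. Let $P_f^\pi$ be the law of $\tau$. For a known reward $r:\mathcal Z\to[0,R_{\max}]$, define

$$J(\pi,f)=\mathbb E^{\pi,f}\sum_{t=0}^{T-1}r(z_t),\qquad J^*(f)=\max_{\pi\in\Pi}J(\pi,f).$$

With $|\cdot|$ the Euclidean norm, we write

$$\|h\|_\infty=\sup_z|h(z)|,\qquad \|h\|_{\pi,f}^2=\mathbb E^{\pi,f}\sum_{t=0}^{T-2}|h(z_t)|^2 .$$

### B. Time-Varying Dynamics

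Let $k$ be a kernel with $k(z,z)\le\sigma_{\max}$, and let $\mathcal B$ be the set of maps whose $d_x$ components have RKHS norm at most $B$. Episode $n$ has dynamics $f_n^*\in\mathcal B$, which may depend on the earlier episodes. The agent draws a policy $\pi_n$ and observes its trajectory $\tau_n$.

The maximum information gain $\gamma_N$ is the supremum of $\frac12\log\det(I+\mathbf K)$ over kernel matrices $\mathbf K$ of at most $NT$ points, with repetitions allowed [26]. We put $\gamma=\max\{1,\gamma_N\}$ and take $N\ge3$. Throughout, $C$ denotes constants that are at most polynomial in $T,d_x,d_u,B,R_{\max},\sigma_{\max}$.

### C. Performance Metric

The expected dynamic regret is

$$R_N=\mathbb E\sum_{n=1}^N\big[J^*(f_n^*)-J(\pi_n,f_n^*)\big].$$

### D. Non-Stationarity Model

A *segment* is a pair $\omega=(f_0,f_1)\in\mathcal B^2$. Its direction is $g_\omega=f_1-f_0$, and its points are $f_{\omega,\theta}=f_0+\theta g_\omega$.

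**Definition 1.** The drift is *$(S,\varepsilon)$-straight* if there are segments $\omega_n$ and positions $\theta_n\in[0,1]$, determined before episode $n$, such that:

1. $\|f_n^*-f_{\omega_n,\theta_n}\|_\infty\le\varepsilon$ for every $n$;
2. $\omega_{n+1}=\omega_n$ and $\theta_{n+1}\ge\theta_n$ for all but at most $S-1$ values of $n$.

The agent observes neither the segments nor the positions.

*Actuator wear* means that $f_n^*(x,u)=f(x,\operatorname{diag}(\alpha_n)u)$, where $f$ is unknown and each gain is nonincreasing in a fixed interval $[\underline\alpha,1]\subset[0,1]$. We assume that all admissible gains give maps in $\mathcal B$, and distinguish three models.

- **(W1)** There is one common gain, and $f$ is affine in $u$.
- **(W2)** There is one common gain, and $|\partial_\alpha^2f(x,\alpha u)|\le B$.
- **(W3)** The gains are separate, and $f(x,\operatorname{diag}(\alpha)u)$ is $B$-Lipschitz in each of them.

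## IV. SEGMENT MODELS

### A. Finite Approximation

The information gain controls the size and the effective dimension of $\mathcal B$. All proofs are in the appendix.

**Lemma 1** (Net and decoupling). *There is $\varepsilon_0=C\sqrt{\gamma/N}$ with the following properties.*

*(a) The set $\mathcal B$ contains an $\varepsilon_0$-net $\mathcal F$ for $\|\cdot\|_\infty$ with $\log|\mathcal F|\le C\gamma\log N$.*

*(b) Let $(h,\mu)$ be a finitely supported random pair, where $h\in2\mathcal B$ and $\mu$ is a measure on $\mathcal Z$ of mass at most $T$. If $\mu'$ is an independent copy of $\mu$, then*

$$\mathbb E\|h\|_{L^2(\mu)}\le C\sqrt{\gamma\big(\mathbb E\|h\|^2_{L^2(\mu')}+\varepsilon_0^2\big)}.$$

Let $\delta\in(0,1]$ be a small constant, fixed in the proof of Lemma 4. Define

$$\Omega=\{\omega\in\mathcal F^2:\sqrt T\|g_\omega\|_\infty\le\delta\},\qquad\Theta=\{0,\tfrac1N,\dots,1\}.$$

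For each $(\omega,\theta)\in\Omega\times\Theta$, fix a policy $\pi_{\omega,\theta}$ that is optimal for $f_{\omega,\theta}$.

### B. Sensitivity of a Policy

We call $c_\omega(\pi)=\|g_\omega\|_{\pi,f_{\omega,0}}\le\delta$ the *sensitivity* of $\pi$. It measures what one rollout reveals about the position. Because the segment is straight, it also bounds the second-order effects of the position.

Let $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance, and put $K=15R_{\max}T$.

**Lemma 2** (Calculus on a segment). *Let $\omega\in\Omega$, $\pi\in\Pi$ and $c=c_\omega(\pi)$.*

*(a) For $\theta\in[-1,2]$, we have $c/e\le\|g_\omega\|_{\pi,f_{\omega,\theta}}\le ec$.*

*(b) For $\theta\in[0,1]$, we have $|\partial_\theta J(\pi,f_{\omega,\theta})|\le Kc$ and $|\partial^2_\theta J(\pi,f_{\omega,\theta})|\le Kc^2$.*

*(c) There is an absolute constant $C_0\ge1$ such that every random $\theta\in[0,1]$ with mean $\bar\theta$ satisfies*

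$$d_H\big(\mathbb E P^\pi_{f_{\omega,\theta}},\,P^\pi_{f_{\omega,\bar\theta}}\big)\le C_0\,\delta\,c\operatorname{Var}\theta .$$

### C. Threshold Tests

A *test* is a map $b:\Omega\times\Theta\to\{0,1\}$. There are finitely many tests. The next lemma finds a random test that rarely changes along a segment, yet controls the cost of not knowing the position.

**Lemma 3** (Threshold decomposition). *There is a distribution $\mathsf m$ on tests such that the following hold for every $\omega\in\Omega$.*

*(a) As $\theta$ increases through $\Theta$, the value $b(\omega,\theta)$ changes at most twice on average over $b\sim\mathsf m$.*

*(b) Let $\theta\in\Theta$ be random with mean $\bar\theta$, and put*

$$W=\mathbb E_{b\sim\mathsf m}\operatorname{Var}\big(\mathbb E[\theta\mid b(\omega,\theta)]\big).$$

*Then $\mathbb E|\theta-\bar\theta|^3\le6W$, and*

$$\mathbb E\big[J(\pi_{\omega,\theta},f_{\omega,\theta})-J(\pi_{\omega,\theta},f_{\omega,\bar\theta})\big]\le C\sqrt{W\log N\;\mathbb E\,c_\omega(\pi_{\omega,\theta})^2}+\frac KN. \tag{1}$$

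The sensitivity factor in (1) is what removes the need for an excitation condition. When the optimal policies reveal little about the position, the cost of not knowing it is proportionally small.

## V. MODEL-BASED RL BY THRESHOLD TRACKING

### A. Information Ratio Bound

Let $\bar\varepsilon=\varepsilon+\varepsilon_0+1/N$. A *scenario* is a triple $s=(\omega,\theta,f)\in\Omega\times\Theta\times\mathcal B$ with $\|f-f_{\omega,\theta}\|_\infty\le\bar\varepsilon$. Its *label* under a test $b$ is

$$\zeta_b(s)=(\omega,b(\omega,\theta))\in\mathcal L:=\Omega\times\{0,1\}.$$

**Lemma 4** (Information ratio). *Let $s=(\omega,\theta,f)$ be a finitely supported random scenario. Let $\pi'$ be an independent copy of $\pi_{\omega,\theta}$, let $\tau\sim P_f^{\pi'}$, and let $\mathcal I=\mathbb E_{b\sim\mathsf m}\,\mathrm I(\zeta_b(s);\tau\mid\pi')$ be the average mutual information about the label. Then*

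$$\mathbb E\big[J^*(f)-J(\pi',f)\big]\le C\sqrt{\gamma\log N\,(\mathcal I+\bar\varepsilon^2)}.$$

Thus posterior sampling has small regret unless it learns about the segment or about one bit of the position.

### B. Algorithm

Let $\mathcal Q$ be the set of probability vectors on $\mathcal L$ whose entries are all at least $1/(N|\mathcal L|)$. The agent keeps weights $q=(q^b)_b$, with one vector $q^b\in\mathcal Q$ per test.

An *update rule* $\ell$ is a measurable map from trajectories to such weights. A *strategy* $p$ is a finitely supported distribution over pairs $(\pi,\ell)$. For a scenario $s=(\omega,\theta,f)$, define

$$V_q(p,s)=\mathbb E_{(\pi,\ell)\sim p}\left[J^*(f)-J(\pi,f)-\lambda\,\mathbb E_{\tau\sim P^\pi_f}\,\mathbb E_{b\sim\mathsf m}\log\frac{\ell^b(\zeta_b(s)\mid\tau)}{q^b(\zeta_b(s))}\right].$$

This is the regret of one episode, less a reward for moving weight onto the correct labels.

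> **Algorithm 1** *TT-MBRL: Threshold-tracking MBRL*
>
> **Require:** $N$, $S$, $\varepsilon$
>
> Set $\lambda=\sqrt{N/S}$ and let every $q_1^b$ be uniform. For $n=1,\dots,N$:
> 1. Choose $p_n$ minimizing $\sup_sV_{q_n}(p,s)$ to within $1/N$.
> 2. Draw $(\pi_n,\ell_n)\sim p_n$, roll out $\pi_n$, and observe $\tau_n$.
> 3. Set $q_{n+1}=\ell_n(\cdot\mid\tau_n)$.

## VI. THEORETICAL ANALYSIS

### A. Main Regret Bound

**Theorem 1** (Regret bound). *If the drift is $(S,\varepsilon)$-straight, then TT-MBRL satisfies*

$$R_N\le C\gamma\sqrt{SN}\log N+C\varepsilon N\sqrt{\gamma\log N}.$$

### B. Interpretation for Actuator Wear

**Corollary 1.** *With suitable inputs $S$ and $\varepsilon$, TT-MBRL attains the upper bounds in the table below. Under (W1) the inputs are $S=1$ and $\varepsilon=0$.*

| Wear model | Upper bound | Lower bound |
|---|---|---|
| (W1) one gain, control-affine | $\tilde O(\gamma N^{1/2})$ | $\Omega(N^{1/2})$ |
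| (W2) one gain, smooth | $\tilde O(\gamma^{9/10}N^{3/5})$ | $\Omega(N^{3/5})$ |
| (W3) separate gains | $\tilde O(\gamma^{5/6}N^{2/3})$ | $\Omega(N^{2/3})$ |

The first row matches the stationary bound of [3] in $N$ and $\gamma$, up to logarithms. It holds whether the gain fades slowly, drops abruptly, or wears in response to the agent's past actions. The last row has the familiar variation-budget exponent and is included for contrast.

### C. Lower Bounds

**Theorem 2** (Minimax lower bounds). *The lower bounds in the table hold for every algorithm. They hold already for a scalar state, $T=2$, gains fixed in advance, and kernels with $\gamma_N=O(\log N)$. Under (W2) and (W3) they hold even if $f$ is known. Under (W3), $f$ can be linear with two inputs.*

Hence neither control-affinity nor the common gain can be dropped from the first row. Tuning a data buffer does not reach that row either.

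**Proposition 1** (Cost of fixed buffers). *There is a control problem of type (W1), with a rank-one kernel, on which R-OMBRL and SW-OMBRL [1] have worst-case regret $\Omega(N^{2/3})$ for every reset period, window size and exploration weight.*

## VII. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

Drift in one direction along a line costs, up to logarithms, no more than the standard stationary bound, at any speed. For actuator wear, the exponents $1/2$, $3/5$ and $2/3$ correspond to a straight path, a smooth curve and a zigzag. The variation budget is bounded in all three of our hard instances, so it does not distinguish them.

### B. Future Works

TT-MBRL solves a saddle-point problem over an exponentially large net, and an efficient algorithm with the same regret remains open. We have not treated adaptation to unknown $(S,\varepsilon)$ or the optimal dependence on $\gamma_N$. A shrinking saturation limit, as in the Pendulum experiment of [1], is not smooth in the wear parameter, and its exponent is also open.

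## APPENDIX: PROOFS

### A. Assumptions

**Assumption 1** (Control problem). The agent knows $\rho$, $r$, $\Pi$, $k$ and $B$. The reward, kernel and policies are measurable, and every $f\in\mathcal B$ has an optimal policy.

**Assumption 2** (Learnable kernel). We have $\gamma_n=o(n)$.

We use the standard facts that $\mathrm{TV}\le d_H\le\sqrt{\mathrm{KL}}$, that $d_H^2$ is jointly convex, and that taking marginals does not increase $d_H$.

### B. Auxiliary Results

**Lemma 5** (Trajectory laws). *Let $f,f'\in\mathcal B$ and $d=d_H(P^\pi_f,P^\pi_{f'})$. There is a constant $C_1\ge1$ such that*

$$|J(\pi,f)-J(\pi,f')|\le R_{\max}Td,\qquad d\le\|f-f'\|_{\pi,f}\le C_1d .$$

*Moreover, every bounded $h$ satisfies $\big|\|h\|_{\pi,f}-\|h\|_{\pi,f'}\big|\le\sqrt T\|h\|_\infty d$.*

*Proof.* The first bound follows from $\mathrm{TV}\le d_H$. The second follows from $\mathrm{KL}(P^\pi_f\|P^\pi_{f'})=\frac12\|f-f'\|_{\pi,f}^2$.

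For the third, let $P_t,P_t'$ be the laws of $x_t$, and let $\mathsf T,\mathsf T'$ be the closed-loop transition kernels. The triangle inequality through $P_t'\otimes\mathsf T'$ gives

$$\mathbb E^{\pi,f}d_H^2\big(\mathsf T(x_t),\mathsf T'(x_t)\big)=d_H^2(P_t\otimes\mathsf T,P_t\otimes\mathsf T')\le4d^2 .$$

With $y=|f(z_t)-f'(z_t)|^2\le4d_xB^2\sigma_{\max}$, the integrand equals $2(1-e^{-y/8})\ge2y/(8+y)$. Sum over $t$.

For the last bound, let $A=\sum_t|h(z_t)|^2$ and let $p,p'$ be densities of the two trajectory laws. The two seminorms are the $L^2$ norms of $\sqrt{Ap}$ and $\sqrt{Ap'}$, so the triangle inequality applies. ∎

*Proof of Lemma 1.* Let $\phi(z)=k(z,\cdot)$ and $\Lambda_i=I+\sum_{l\le i}\phi(z_l)\otimes\phi(z_l)$. Choose $z_i$ so that $v_i=\|\phi(z_i)\|^2_{\Lambda_{i-1}^{-1}}$ is at least half its supremum over $\mathcal Z$. Then

$$\sum_{i\le N}\log(1+v_i)=\log\det\Lambda_N\le2\gamma .$$

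Since $v_i\le\sigma_{\max}$ and $\Lambda_i$ increases, we get $\sup_z\|\phi(z)\|^2_{\Lambda_N^{-1}}\le C\gamma/N$.

Let $E$ be the span of the eigenvectors of $\Lambda_N$ with eigenvalue at least 2. Then $\dim E\le3\gamma$, and the component of every $\phi(z)$ orthogonal to $E$ has squared norm at most $C\gamma/N$. Thus projecting a map in $2\mathcal B$ componentwise onto $E$ changes it by at most $C\sqrt{\gamma/N}$ in supremum norm. Taking an $N^{-1/2}$-net of the radius-$B$ ball of $E$ for each component proves (a). By Assumption 2, letting $N\to\infty$ also shows that $\mathcal B$ is totally bounded.

For (b), the projection error lets us assume that all components $h_j$ lie in $E$. Let $\Sigma_\mu$ be the $L^2(\mu)$ Gram matrix of a basis of $E$, and let $\bar\Sigma=\mathbb E\Sigma_\mu$. In these coordinates,

$$\|h\|_{L^2(\mu)}^2\le\operatorname{tr}(\bar\Sigma^+\Sigma_\mu)\cdot\sum_jh_j^\top\bar\Sigma h_j .$$

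The first factor has mean at most $3\gamma$, and the second has mean $\mathbb E\|h\|^2_{L^2(\mu')}$. Take square roots and apply Cauchy–Schwarz. ∎

*Proof of Lemma 2.* Drop $\omega$ and $\pi$, and write $P_\theta$ for the trajectory law under $f_\theta$. With sums over $t\le T-2$, let

$$A=\sum_t|g(z_t)|^2\le\delta^2,\qquad X_\theta=\sum_t\langle g(z_t),x_{t+1}-f_\theta(z_t)\rangle .$$

The Gaussian likelihood ratio is

$$\frac{dP_{\theta+y}}{dP_\theta}=\exp\big(yX_\theta-\tfrac12y^2A\big). \tag{2}$$

Under $P_\theta$, the increments $\xi_t$ of $X_\theta$ are conditionally $\mathcal N(0,|g(z_t)|^2)$. Hence $\mathbb E_\theta X_\theta^2=\mathbb E_\theta A$.

*(a)* By (2) and Cauchy–Schwarz, $|\partial_\theta\mathbb E_\theta A|=|\mathbb E_\theta[AX_\theta]|\le\delta\,\mathbb E_\theta A$. Since $\mathbb E_0A=c^2$, Grönwall's inequality gives the claim.

*(b)* The two derivatives are the expectations of the total reward multiplied by $X_\theta$ and by $X_\theta^2-A$. By (a), they are bounded by $R_{\max}Tec$ and $2R_{\max}Te^2c^2$.

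*(c)* The variables $\xi_t^2-|g(z_t)|^2$ are martingale differences with conditional variance $2|g(z_t)|^4$. So $\mathbb E_\theta(\sum_t\xi_t^2)^2\le6\,\mathbb E_\theta A^2$. By Burkholder's inequality, $\mathbb E_\theta X_\theta^4$ is at most an absolute constant times $\mathbb E_\theta A^2$. For $\theta\in[-1,2]$, part (a) gives $\mathbb E_\theta A^2\le e^2\delta^2c^2$.

Let $Z_y=dP_{\bar\theta+y}/dP_{\bar\theta}$, and suppose $\bar\theta+y\in[0,1]$. Put $\theta'=\bar\theta+2y\in[-1,2]$. Since $Z_y^2=Z_{2y}e^{y^2A}$,

$$\mathbb E_{\bar\theta}(\partial_y^2Z_y)^2=\mathbb E_{\theta'}\Big[e^{y^2A}\big((X_{\theta'}+yA)^2-A\big)^2\Big]\le e\,\mathbb E_{\theta'}\big[8X_{\theta'}^4+9A^2\big]\le C_0^2\delta^2c^2 .$$

Expand $Z_{\theta-\bar\theta}$ to first order with integral remainder, and average over $\theta$. The linear term vanishes. By Minkowski's inequality, the average $\bar Z$ satisfies $\|\bar Z-1\|_{L^2(P_{\bar\theta})}\le C_0\delta c\operatorname{Var}\theta$. Finally, $|\sqrt{\bar Z}-1|\le|\bar Z-1|$. ∎

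### C. Threshold Decomposition

*Proof of Lemma 3.* Fix $\omega$ and drop it from the notation. Let $L=\lceil\log_2N\rceil$.

*Slopes at each sensitivity scale.* For $0\le j\le L$, define the nested finite sets

$$\Pi_j=\{\pi_\theta:\theta\in\Theta,\ c(\pi_\theta)\le2^{-j}\}.$$

If $\Pi_j$ is nonempty, let $\pi_{j,\theta}$ maximize $J(\cdot,f_\theta)$ over $\Pi_j$. We choose $\pi_{j,\theta}=\pi_\theta$ whenever $\pi_\theta\in\Pi_j$, so in particular $\pi_{0,\theta}=\pi_\theta$. Put

$$a_j(\theta)=\partial_yJ(\pi_{j,\theta},f_y)\big|_{y=\theta},$$

and put $a_j=0$ if $\Pi_j$ is empty. By Lemma 2(b), $|a_j|\le K2^{-j}$.

Let $\theta<\theta'$. The function $y\mapsto J(\pi_{j,\theta'},f_y)-J(\pi_{j,\theta},f_y)$ is nonpositive at $\theta$ and nonnegative at $\theta'$. So its derivative is nonnegative somewhere between them, and Lemma 2(b) gives

$$a_j(\theta')-a_j(\theta)\ge-K4^{-j}(\theta'-\theta).$$

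The decreases of $a_j$ along $\Theta$ therefore sum to at most $K2^{-j}$. Its total variation is then at most $4K2^{-j}$.

For $j<L$, define $\varphi_j=(a_j-a_{j+1})/(2K2^{-j})$. Then $|\varphi_j|\le1$, the total variation of $\varphi_j$ is at most 3, and

$$a_0=2K\sum_{j<L}2^{-j}\varphi_j+a_L,\qquad|a_L|\le K/N. \tag{3}$$

If $\pi_\theta\in\Pi_{j+1}$, then $a_j(\theta)=a_{j+1}(\theta)$. Hence

$$\varphi_j(\theta)\ne0\quad\Longrightarrow\quad c(\pi_\theta)>2^{-j-1}. \tag{4}$$

*The random test.* Draw $v$ uniformly from $[0,1]$. With probability $1/2$, use $b=\mathbf 1\{\theta>v\}$. Otherwise draw $j<L$ and $\iota\in\{\pm1\}$ uniformly, and use $b=\mathbf 1\{\iota\varphi_j(\theta)>v\}$. Using the same draw for every $\omega$ defines $\mathsf m$.

A test of the first kind changes at most once. For the second kind, the mean number of changes is half the total variation of $\varphi_j$. This proves (a).

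*The third moment.* Let $\Delta=\theta-\bar\theta$ and $W_b=\operatorname{Var}(\mathbb E[\theta\mid b(\theta)])$. For a test of the first kind with $v>\bar\theta$, we have $W_b\ge(v-\bar\theta)^2\,\mathbb P(\theta>v)$. For $v<\bar\theta$, we have $W_b\ge(v-\bar\theta)^2\,\mathbb P(\theta\le v)$. Integrating over $v$ gives $2W\ge\mathbb E|\Delta|^3/3$.

*The return.* By Lemma 2(b), the left side of (1) is at most

$$\mathbb E[a_0(\theta)\Delta]+\tfrac K2\,\mathbb E[c(\pi_\theta)^2\Delta^2].$$

Since $c\le1$ and $\mathbb E\Delta^4\le6W$, the second expectation is at most $\sqrt{6W\,\mathbb Ec(\pi_\theta)^2}$.

For the first, let $p_j=\mathbb P(c(\pi_\theta)>2^{-j-1})$. By (4), a test of the second kind at level $j$ satisfies

$$|\mathbb E[b\Delta]|=\big|\mathbb E\big[b\,\mathbb E[\Delta\mid b]\big]\big|\le\sqrt{p_jW_b}.$$

Insert $\varphi_j=\sum_\iota\iota\int_0^1\mathbf 1\{\iota\varphi_j>v\}\,dv$ into (3), and apply Cauchy–Schwarz over $(j,\iota,v)$. This gives

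$$\mathbb E[a_0(\theta)\Delta]\le2K\Big(2\sum_j4^{-j}p_j\Big)^{1/2}(4LW)^{1/2}+\frac KN .$$

Summing a geometric series gives $\sum_j4^{-j}p_j\le\frac{16}3\mathbb Ec(\pi_\theta)^2$, which proves (1). ∎

### D. Information Ratio

*Proof of Lemma 4.* Write

$$\pi=\pi_{\omega,\theta},\qquad\bar\theta=\mathbb E[\theta\mid\omega],\qquad\Delta=\theta-\bar\theta,\qquad\bar f=f_{\omega,\bar\theta}.$$

For a test $b$, let $\theta_b=\mathbb E[\theta\mid\zeta_b]$ and $f_b=f_{\omega,\theta_b}$. Expectations below include an independent $b\sim\mathsf m$.

We apply Lemma 3 conditionally on $\omega$, so that $W=\mathbb E[(\theta_b-\bar\theta)^2\mid\omega]$ and $\mathbb E[\Delta^4\mid\omega]\le6W$. Let $Q$, $Q_\omega$ and $Q_{\zeta_b}$ be the laws of $\tau$ given $\pi'$, given $(\pi',\omega)$, and given $(\pi',\zeta_b)$. Define

$$Y=\mathbb E\big[c_\omega(\pi')^2W\big],\qquad D=\mathbb E\,d_H^2(P^{\pi'}_{f_b},Q)+\mathbb E\,d_H^2(P^{\pi'}_{\bar f},Q).$$

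*Step 1: information controls $Y$ and $D$.* By convexity and $d_H^2\le\mathrm{KL}$,

$$\mathbb E\,d_H^2(Q_\omega,Q)\le\mathbb E\,d_H^2(Q_{\zeta_b},Q)\le\mathcal I .$$

Replacing $f$ by $f_{\omega,\theta}$ moves each mixture by at most $\sqrt T\bar\varepsilon$ in Hellinger distance. So Lemma 2(c) gives

$$d_H(P^{\pi'}_{f_b},Q_{\zeta_b})\le C_0\delta\,c_\omega(\pi')\operatorname{Var}(\theta\mid\zeta_b)+\sqrt T\bar\varepsilon .$$

The same bound holds with $(\bar f,\omega)$ in place of $(f_b,\zeta_b)$. Given $\omega$, the square of either conditional variance has mean at most $\mathbb E[\Delta^4\mid\omega]\le6W$. Hence

$$D\le6\mathcal I+6T\bar\varepsilon^2+36C_0^2\delta^2Y .$$

Conversely, Lemmas 2(a) and 5 give

$$c_\omega(\pi')|\theta_b-\bar\theta|\le eC_1\,d_H(P^{\pi'}_{f_b},P^{\pi'}_{\bar f}),$$

so $Y\le2e^2C_1^2D$. Neither $C_0$ nor $C_1$ depends on $\delta$, and we now fix $\delta=1/(12eC_0C_1)$. Then $36C_0^2\delta^2Y\le D/2$, and therefore

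$$D+Y\le C(\mathcal I+\bar\varepsilon^2). \tag{5}$$

*Step 2: from the played policy to the optimal one.* Let $f^\circ$ be a copy of $\bar f$ that is independent of $(s,\pi')$. Put $h_1=\bar f-f^\circ$ and $h_2=\sqrt Wg_\omega$. Given $f^\circ$, both are functions of $\omega$ with values in $2\mathcal B$.

Since $\sqrt T\|h_2\|_\infty\le1$, Lemmas 2(a) and 5 give, for every policy $\tilde\pi$,

$$\|h_2\|_{\tilde\pi,f^\circ}\le e\sqrt Wc_\omega(\tilde\pi)+\|h_1\|_{\tilde\pi,f^\circ}, \tag{6}$$

$$\sqrt Wc_\omega(\tilde\pi)\le e\|h_2\|_{\tilde\pi,f^\circ}+e\|h_1\|_{\tilde\pi,f^\circ}. \tag{7}$$

Lemma 5 and the triangle inequality through $Q$ give $\mathbb E\|h_1\|^2_{\pi',f^\circ}\le4C_1^2D$. With (5) and (6), we obtain

$$\mathbb E\|h_i\|^2_{\pi',f^\circ}\le C(\mathcal I+\bar\varepsilon^2),\qquad i=1,2.$$

Let $\mu$ be the occupancy measure of $\pi$ under $f^\circ$, averaged over $\theta$ given $\omega$. That is, $\|h\|^2_{L^2(\mu)}=\mathbb E[\|h\|^2_{\pi,f^\circ}\mid\omega,f^\circ]$. Given $f^\circ$, an independent copy of $\mu$ has the same mean as the occupancy measure of $\pi'$.

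Apply Lemma 1(b) to $(h_i,\mu)$ given $f^\circ$, and average over $f^\circ$ with Jensen's inequality. Together with (7), this yields

$$\mathbb E\|h_1\|_{L^2(\mu)}+\mathbb E\sqrt{W\,\mathbb E[c_\omega(\pi)^2\mid\omega]}\le C\sqrt{\gamma(\mathcal I+\bar\varepsilon^2)}. \tag{8}$$

*Step 3: the regret.* Replacing $f$ by $f_{\omega,\theta}$ changes the regret by at most $C\bar\varepsilon$. What remains is

$$\mathbb E\big[J(\pi,f_{\omega,\theta})-J(\pi,\bar f)\big]+\mathbb E\big[J(\pi,\bar f)-J(\pi',\bar f)\big]+\mathbb E\big[J(\pi',\bar f)-J(\pi',f_{\omega,\theta})\big].$$

By (1) and (8), the first term is at most $C\sqrt{\gamma\log N(\mathcal I+\bar\varepsilon^2)}$.

For the second term, $(\pi',\bar f)$ and $(\pi,f^\circ)$ have the same law. So it equals $\mathbb E[J(\pi,\bar f)-J(\pi,f^\circ)]$. This is at most $C\,\mathbb E\|h_1\|_{L^2(\mu)}$ by Lemma 5, and (8) applies.

For the third term, expand around $\bar\theta$. The linear part has mean zero because $\mathbb E[\Delta\mid\omega,\pi']=0$. The remainder is at most $K\,\mathbb E[c_\omega(\pi')^2\Delta^2]\le K\sqrt{6Y}$, and (5) applies. ∎

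### E. Upper Bounds

*Proof of Theorem 1.* We may assume $\varepsilon_0\le\delta/(4\sqrt T)$. Otherwise $\gamma\ge N/C$, and the claim follows from $R_N\le R_{\max}TN$.

*Value of the saddle-point problem.* Fix $q$ and a finitely supported distribution of scenarios. Consider the strategy that plays $\pi'$ from Lemma 4. For each $b$, let it return the posterior of $\zeta_b$, mixed with weight $1/N$ on the uniform vector.

Its expected log-ratio is at least $\mathcal I-2/N$. Indeed, the mixing loses at most $2/N$, and dividing by $q^b$ in place of the prior of $\zeta_b$ adds a nonnegative relative entropy. By Lemma 4 and the AM–GM inequality, the mean of $V_q$ is at most

$$\bar V=\frac{C\gamma\log N}\lambda+C\bar\varepsilon\sqrt{\gamma\log N}+\frac{2\lambda}N .$$

The logarithms in $V_q$ are bounded. By Lemma 5, $V_q(p,s)$ is therefore Lipschitz in $f$, uniformly in $p$. Since $\mathcal B$ is totally bounded, we may restrict to finitely many scenarios at an arbitrarily small cost. Strategies form a convex set and $V_q$ is affine in $p$, so the separating hyperplane theorem gives

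$$\inf_p\sup_sV_q(p,s)\le\bar V .$$

The objective is also uniformly continuous in $q$ on a compact set. Hence step 1 of Algorithm 1 can be carried out measurably, using finitely many strategies.

*The true scenarios.* Cut each segment in Definition 1 into at most $C$ equal pieces, each of supremum length at most $\delta/(2\sqrt T)$. Round the endpoints of each piece to $\mathcal F$, and round the position on the piece down to $\Theta$.

This gives a scenario $s_n$ with third entry $f_n^*$, determined before $\pi_n$ is drawn. The episodes split into at most $CS$ intervals. On each, the segment of $s_n$ is constant and its position is nondecreasing.

*Telescoping.* Summing $V_{q_n}(p_n,s_n)\le\bar V+1/N$ and taking expectations gives

$$R_N\le N\bar V+1+\lambda\,\mathbb E\,\mathbb E_{b\sim\mathsf m}\sum_{n=1}^N\log\frac{q^b_{n+1}(\zeta_b(s_n))}{q^b_n(\zeta_b(s_n))}.$$

Over a run of episodes with constant label, the sum telescopes to at most $\log(N|\mathcal L|)\le C\gamma\log N$. By Lemma 3(a), each interval contains at most three runs on average over $b$. This holds for every realization of the scenarios. Hence

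$$R_N\le N\bar V+1+C\lambda S\gamma\log N .$$

Substituting $\lambda=\sqrt{N/S}$ and $\bar\varepsilon\le\varepsilon+C\sqrt{\gamma/N}$ completes the proof. ∎

*Proof of Corollary 1.* Under (W1), the dynamics move monotonically along the segment joining the maps with gains $1$ and $\underline\alpha$. The drift is thus $(1,0)$-straight.

Under (W2), interpolate linearly between $S+1$ equally spaced gains. The error is at most $\varepsilon=B/(8S^2)$. Take $S=\lceil(N/\gamma)^{1/5}\rceil$.

Under (W3), use segments that consist of one point, and start a new one whenever the dynamics are farther than $\varepsilon$ from the current one. Then $S\le1+Bd_u/\varepsilon$. Take $\varepsilon=(\gamma/N)^{1/3}$.

In each case apply Theorem 1, using $\gamma\le CN$. ∎

### F. Lower Bounds

Let $\Phi$ be the standard normal distribution function. Its derivative exceeds $1/5$ on $[-1,1]$.

*Proof of Theorem 2.* Take $T=2$, $x_0=0$, $r=\mathbf 1\{x>0\}$ and dynamics $F(u)$ that do not depend on the state. An episode amounts to choosing $u$, observing $F(u)+w$, and earning $\Phi(F(u))$ in expectation.

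Use $M$ blocks of $h=\lfloor N/M\rfloor$ episodes, and keep the last dynamics for any remaining episodes. In each block, an independent fair coin selects one of two maps $F^0,F^1$. Let $\mathrm{reg}^0$ and $\mathrm{reg}^1$ be their one-episode regrets. Suppose that $h\kappa^2\le1$ and, for all $u$,

$$\mathrm{reg}^0(u)+\mathrm{reg}^1(u)\ge\frac\kappa{10},\qquad\frac12\big(F^0(u)-F^1(u)\big)^2\le80\kappa\big(\kappa+\mathrm{reg}^0(u)\big). \tag{9}$$

Condition on the history before a block, and let $r^0,r^1$ be the expected block regrets under the two maps. If $r^0\le h\kappa$, then the two laws of the block have relative entropy at most 160.

Let $\mathcal E$ be the event that $\sum_n\mathrm{reg}^0(u_n)\ge h\kappa/20$. Outside $\mathcal E$, we have $\sum_n\mathrm{reg}^1(u_n)\ge h\kappa/20$. The Bretagnolle–Huber inequality, $P^0(\mathcal E)+P^1(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P^0\|P^1)}$, gives $r^0+r^1=\Omega(h\kappa)$. The same is trivially true if $r^0>h\kappa$. Hence some outcome of the coins has regret $\Omega(N\kappa)$.

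It remains to verify (9) in each model. Put $\eta=1/(2M)$ and $\beta_i=1-i\eta\in[1/2,1]$.

*(W1).* Take $\mathcal U=[-1,1]$, $k=uu'$, $M=1$ and $\kappa=N^{-1/2}$. The stationary maps $\pm\kappa u$ satisfy (9).

*(W2).* Take $\mathcal U=[0,2]$, $k=(1+uu')^2$, $f(x,u)=-(u-1)^2$, $M=\lceil N^{1/5}\rceil$ and $\kappa=\eta^2$. In block $i$ the gain is $\beta_{i-1}$ or $\beta_i$, so it never increases.

Put $y_0=\beta_{i-1}u-1$ and $y_1=\beta_iu-1$. Then $\mathrm{reg}^j\ge y_j^2/5$. The identity $\beta_iy_0-\beta_{i-1}y_1=\eta$ gives $y_0^2+y_1^2\ge\eta^2/2$. The bound $|y_0-y_1|\le2\eta$ gives $\frac12(y_0^2-y_1^2)^2\le16\eta^2(y_0^2+\eta^2)$. So (9) holds, and $N\kappa=\Omega(N^{3/5})$.

*(W3).* Take $\mathcal U=\{u\ge0:u_1+u_2\le1\}$, $k=u^\top u'$, $f(x,u)=u_1+u_2$, $M=\lceil N^{1/3}\rceil$ and $\kappa=\eta$. In block $i$ the gains are $(\beta_{i-1},\beta_i)$ or $(\beta_i,\beta_{i-1})$, so neither increases. The two regrets sum to at least $\eta/5$, and $|F^0-F^1|\le\eta$. So (9) holds, and $N\kappa=\Omega(N^{2/3})$.

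All three kernels are bounded and of finite rank, so $\gamma_N=O(\log N)$. ∎

*Proof of Proposition 1.* Both algorithms maximize the return under the Gaussian process posterior mean, plus a multiple of the accumulated posterior standard deviation. Let $p$ be the reset period or window size, capped at $N$. The buffer never holds more than $p$ episodes, and nothing is discarded during the first $p$ episodes.

Take $T=2$, $x_0=0$, $\mathcal U=\{\pm1\}$, the two constant policies, $k=uu'$, $f_n^*=\alpha_nu$, and

$$r(x,u)=\mathbf 1\{x>0\}+\big(\Phi(3/4)-\tfrac12\big)\mathbf 1\{u=-1\}.$$

The advantage of $+1$ over $-1$ is $2(\Phi(\alpha_n)-\Phi(3/4))$.

Both actions have the same posterior variance, so the exploration bonus cancels. With $l$ episodes in the buffer, the posterior mean is $\hat\alpha u$, where

$$\hat\alpha=\frac1{l+1}\sum_{i\in\text{buffer}}(\alpha_i+u_iw_i)$$

and the products $u_iw_i$ are i.i.d. standard normal. Almost surely, the agent plays $+1$ exactly when $\hat\alpha>3/4$.

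First let the gain be constant at $3/4+1/(4\sqrt p)$. Every episode is then played wrongly with probability at least $\Phi(-1/4)$, so the regret is $\Omega(N/\sqrt p)$.

Next let the gain be $1$ for $\lceil p/2\rceil$ episodes and $1/2$ afterwards. Up to episode $p$, the gains in the buffer average at least $3/4$. Each of the $\lfloor p/2\rfloor$ episodes after the drop is therefore played wrongly with probability at least $\Phi(-3/4)$, at constant cost.

The worst-case regret is thus $\Omega(\max\{N/\sqrt p,\lfloor p/2\rfloor\})=\Omega(N^{2/3})$. ∎
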